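# Lower Bounds on Extended Formulations for Lot Sizing with Minimum Order Quantity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small a linear program for single item lot sizing with minimum order quantity (MOQ) can be if it must be exact for all non-negative, non-increasing production costs. We assume that the capacity is constant and at least twice the largest MOQ, or absent. If the MOQ takes a fixed number $m\ge3$ of values over $T$ periods, the worst case number of inequalities is $\Theta(T^{m+1})$. This lower bound holds for polynomially bounded integer data and for MOQ values whose ratios are arbitrarily close to one. If the MOQ is non-increasing, with any number of values, the worst case lies between $\Omega(T^2/\log T)$ and $O(T^2)$; here the lower bound uses numbers of $O(T)$ bits. Both lower bounds are unconditional.

## 1 Introduction

In lot sizing with minimum order quantity (MOQ), a period either produces nothing or produces at least a prescribed amount. Park and Klabjan [1] solved the problem in polynomial time when costs and MOQ's are non-increasing, and they gave linear programming extended formulations when the MOQ is constant. They left open what happens when an order assumption is relaxed, and whether formulations exist for time-dependent MOQ. In this paper, we determine how large such formulations must be.

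Let $d_t\ge0$ be the demand, $l_t>0$ the MOQ, and $x_t$ the production in period $t=1,\dots,T$, and let $u\le\infty$ be the capacity. We write $D_t=\sum_{i\le t}d_i$, $X_t=\sum_{i\le t}x_i$, $I_t=X_t-D_t$, and $L=\max_t l_t$. The feasibility set is

$$S=S(l_t,u)=\{x\in\mathbb R^T:\ X_t\ge D_t,\ \ x_t\in\{0\}\cup[l_t,u],\ \ t=1,\dots,T\}.$$

We assume $S\ne\emptyset$ and call its elements *plans*. A cost vector $p$ is *ordered* if $p_1\ge\dots\ge p_T\ge0$. An *exact formulation* is a polyhedron $Q$ with an affine map $\pi$ such that

$$\min_{\xi\in Q}\ p\cdot\pi(\xi)=\min_{x\in S}\ p\cdot x\qquad\text{for every ordered }p.$$

Its *size* is the number of inequalities describing $Q$. As in [1], the constraints may depend on the demands and the bounds, but not on the costs.

The related work falls into two groups:

1. algorithms and formulations for lot sizing with MOQ, and
2. lower bounds on the size of extended formulations.

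For constant MOQ and capacity, polynomial algorithms are due to Okhrin and Richter [2] and Hellion *et al* [3]. Li *et al* [4] treated non-increasing MOQ's and costs without capacity, and Park and Klabjan [1] added a constant capacity with an $O(T^7)$ algorithm. The formulations in [1] have size $O(T^4)$ for a constant MOQ $l$ with $u\ge2l$. A fixed number $m$ of MOQ values fits the piecewise cost models of Koca *et al* [5], Ou [6], and Papadopoulos [7]. These allow general costs, and the best running times have order $T^{m+3}$ with a capacity and $T^{m+2}$ without one. Mehiri *et al* [8], following Kırca [9], describe shortest path networks on cumulative production levels.

Lower bounds on formulations go back to Yannakakis [10]. Exponential bounds are known for knapsack polytopes [11, 12], but they do not determine the exponent of a polynomially solvable class. Fiorini *et al* [13] showed that fooling sets cannot prove more than $(d+1)^2$ in dimension $d$. Kwan *et al* [14] constructed low-dimensional polytopes whose formulations need almost as many inequalities as there are vertices. We know of no earlier superlinear lower bound for a polynomial case of lot sizing with MOQ. Table 1 lists our bounds.

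| MOQ | Lower bound | Formulation |
|---|---|---|
| Constant | – | $O(T^2)$ |
| Non-increasing | $\Omega(T^2/\log T)$ | $O(T^2)$ |
| Two values | – | $O(T^3)$ |
| $m\ge3$ values, $m$ fixed | $\Omega(T^{m+1})$ | $O(T^{m+1})$ |

Table 1: Worst case size of exact formulations for ordered costs and $2L\le u\le\infty$

Our contributions are the following.

1. For fixed $m\ge3$ and $u\ge2L$, we find the optimal worst case size up to a constant factor. Once the order on the MOQ's is dropped, every further value costs a factor of $T$.
2. For the polynomial case of [1], we prove a nearly quadratic lower bound, which is tight up to a logarithmic factor when $u\ge2L$.
3. We prove a general covering bound for lattice point sets, which loses only a constant factor against the number of points.

Section 2 proves the lower bounds, and Section 3 gives the formulations. Section 4 lists the cases that remain open.

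## 2 Lower Bounds

We call an affine function $p\cdot x-c$ *ordered* if $p$ is ordered. The first lemma adapts the covering argument of [10] to exact formulations. The proofs of Lemmas 1 and 2 are in Appendix A.

**Lemma 1.** If $S$ has an exact formulation of size $r$, then there is a family of at most $r+T+1$ subsets of $S$ with the following property. For every ordered function $\Phi$ that is non-negative on $S$, the set $\{x\in S:\Phi(x)>0\}$ is a union of members of the family.

We build ordered functions one group of periods at a time. Split periods $1,\dots,\tau$ into consecutive groups $G_1,\dots,G_g$. Given affine functions $\varphi_1,\dots,\varphi_g$, let $S_0=S$ and $S_i=\{x\in S_{i-1}:\varphi_i(x)=0\}$. The functions form a *chain* if, for every $i$,

1. $\varphi_i$ involves only the periods of $G_1,\dots,G_i$,
2. its coefficients on $G_i$ are positive and strictly decreasing, and
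3. it is non-negative on $S_{i-1}$.

**Lemma 2.** Given a chain, let $\sigma$ be an affine function that is non-negative on $S_g$ and whose coefficients on periods $\tau+1,\dots,T$ are non-negative and non-increasing. Then some ordered function is non-negative on $S$ and equals $\sigma$ on $S_g$.

Next, we introduce a group that records a number through the timing of one lot. A *reading* consists of periods labelled $(0),\dots,(q)$ with a common MOQ $\ell$, where the cumulative demand in period $(i)$ is $\theta_{i+1}$. Let $X$ be the cumulative production before the reading, and let $\psi$ be an affine function of the earlier periods. For *values* $a_0<\dots<a_q$ and $a_{q+1}=a_q+1$, define

$$\varphi(x)=\psi(x)-a_{q+1}+\sum_{i=0}^{q}(a_{q+1}-a_i)\,\frac{x_{(i)}}{\ell}.\tag{1}$$

This function is modelled on the Wagner-Whitin inequalities of Pochet and Wolsey [15].

**Lemma 3.** Consider a plan for which $\psi\ge a_0$, for which $X\ge\theta_i$ implies $\psi\ge a_i$ when $1\le i\le q$, and for which $X\ge\theta_{q+1}$ implies $\psi>a_{q+1}$. Then $\varphi\ge0$. Equality holds exactly when, for some $i$, we have $\psi=a_i$ and $x_{(i)}=\ell$, and the other periods of the reading are idle.

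*Proof.* If the whole reading is idle, then $X\ge\theta_{q+1}$ and $\varphi>0$. Otherwise, let $(i)$ be its first period with production. Then $i=0$ or $X\ge\theta_i$, so $\psi\ge a_i$. The claim follows from $x_{(i)}\ge\ell$. □

Both of our constructions start with an *opening*. Period 1 has MOQ $\ell$ and demand $a_0\ge\ell$. It is followed by a reading with $\psi=x_1$, with $\theta_i=a_i$ for $1\le i\le q$, and with $a_{q+1}<\theta_{q+1}\le a_0+\ell$. Since $a_{q+1}-a_0<\ell$, the coefficients of (1) decrease strictly over the whole opening, which therefore serves as $G_1$. Every plan in $S_1$ has $x_1=a_i$ for some $i$, and $x_{(i)}/\ell$ is the indicator of this choice.

### 2.1 Case: non-increasing MOQ

A drop in the MOQ can merge two clusters of cumulative production levels. We use repeated drops to put $n$ levels into $n$ nearly unrelated orders.

Let $\beta$ be an $n\times n$ matrix of zeros and ones, to be chosen later. Define

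$$w_j=2^{n-j}(n+1),\qquad P_j(a)=a+\sum_{i\ge j}\beta_{ai}w_i\quad(1\le a\le n,\ 1\le j\le n+1).$$

Each $P_j$ is injective, because $P_j(a)\equiv a \pmod{n+1}$. Also $P_{j+1}(a)<w_j$, so $\beta_{aj}=1$ if and only if $P_j(a)\ge w_j$. Let

$$A=2w_1+1,\quad K=\ell_1=4A,\quad \ell_{j+1}=\ell_j-w_j,\quad C_1=2K,\quad C_{j+1}=C_j+\ell_j+\ell_{j+1}.$$

Note that $P_j(a)+1<A$ and $\ell_j>3A$.

The instance begins with an opening that has MOQ $K$, the sorted numbers $K+P_1(a)$ as values, and $\theta_{q+1}=K+A$. Let $e_a(x)$ be its indicator of $x_1=K+P_1(a)$. Stages $j=1,\dots,n-1$ follow, each with three periods.

| Period | MOQ | Cumulative demand |
|---|---|---|
| $t$ | $\ell_j$ | $C_j+w_j$ |
| $t+1$ | $\ell_{j+1}$ | $C_j+A$ |
| $t+2$ | $\ell_{j+1}$ | $C_j+\ell_j+A$ |

Table 2: Stage $j$

The MOQ's are non-increasing, $L=K$, and the demands in the stages lie in $[0,K]$. We take any $u\ge2K$.

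Let $x^a\in S_1$ be the plan with $e_a=1$ that, after the opening, produces the MOQ exactly when its inventory does not cover the demand. By induction, it enters stage $j$ with cumulative production $C_j+P_j(a)$. Indeed, it produces $\ell_j$ in period $t$ if $\beta_{aj}=0$, and it produces $\ell_j-w_j$ in period $t+1$ otherwise. In both cases,

$$X_{t+1}=C_j+\ell_j+P_{j+1}(a),\tag{2}$$

and then it produces $\ell_{j+1}$ in period $t+2$.

Let $x^{a,j}$ agree with $x^a$ before stage $j$. In stage $j$, it enlarges the lot of $x^a$ in period $t$ or $t+1$ so that $X_{t+1}=C_j+\ell_j+A$. It is idle in period $t+2$ and produces $K$ in every later period. This plan is feasible, and its lots are at most $2K$.

**Lemma 4.** For every $a$ and $j\le n-1$, there is an ordered function $\Phi_{a,j}$, non-negative on $S$, such that with $c=P_{j+1}(a)+1$,

$$\Phi_{a,j}(x^{b,j})=(c-P_{j+1}(b))^+,\qquad \Phi_{a,j}(x^{b,j'})=(P_{j+1}(b)-c)^+\quad\text{for }j'>j.$$

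*Proof.* After the opening, make each period $s$ before stage $j$ a group with the function $x_s-\sum_b x^b_s\,e_b(x)$. A plan that agrees with $x^b$ before period $s$ has $x_s\ge x^b_s$. Hence we obtain a chain, and it vanishes exactly on the plans that agree with some $x^b$ before stage $j$. Let

$$\sigma(x)=X_{t+1}-(C_j+\ell_j+A)+(A-c)\frac{x_{t+2}}{\ell_{j+1}}+\sum_b(c-P_{j+1}(b))^+e_b(x).$$

Its coefficients from period $t$ on are $1,\ 1,\ (A-c)/\ell_{j+1},\ 0,\dots,0$, which are non-increasing.

Suppose that $x$ agrees with $x^b$ before stage $j$. If $x_{t+2}=0$, then $X_{t+1}\ge D_{t+2}$ and $\sigma\ge0$. Suppose instead that $x_{t+2}\ge\ell_{j+1}$. The plan must produce in period $t$ if $\beta_{bj}=0$, and in period $t$ or $t+1$ otherwise. Thus $X_{t+1}\ge C_j+\ell_j+P_{j+1}(b)$, which gives $\sigma\ge(P_{j+1}(b)-c)^+$.

The two stated values of $\sigma$ follow from the definition of $x^{b,j}$ and from (2). Lemma 2 completes the proof. □

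**Theorem 1.** For every large $T$, there are integer demands and non-increasing integer MOQ's of $O(T)$ bits such that, for every $u\in[2L,\infty]$, every exact formulation has size $\Omega(T^2/\log T)$.

*Proof.* The instance has $4n-2$ periods. We reach other values of $T$ by appending periods with zero demand and MOQ $\ell_n$.

Let $k=\lceil3\log_2n\rceil$ and $U=\{(a,j):j\le n-1,\ \beta_{a,j+1}=1\}$. A uniformly random $\beta$ has a $k\times k$ submatrix of ones with probability at most $n^{2k}2^{-k^2}=o(1)$. Hence we can fix a $\beta$ with no such submatrix and with $|U|\ge n^2/3$.

For $(a,j)\in U$ we have $\Phi_{a,j}(x^{a,j})=1$. Assign to $(a,j)$ a member of the family in Lemma 1 that contains $x^{a,j}$ and on which $\Phi_{a,j}$ is positive. Suppose that $(a,j)$ and $(b,j')$ receive the same member.

1. If $j=j'$, then Lemma 4 gives $P_{j+1}(b)\le P_{j+1}(a)$, and the reverse inequality holds by symmetry. Hence $a=b$.
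2. If $j<j'$, then Lemma 4 gives $P_{j+1}(b)>P_{j+1}(a)\ge w_{j+1}$. Hence $b\ne a$ and $\beta_{b,j+1}=1$.

Suppose that $2k$ pairs receive the same member, and sort them by stage. The rows of the last $k$ pairs and the columns $j+1$ of the first $k$ pairs then form a $k\times k$ submatrix of ones, a contradiction. Therefore $r+T+1\ge n^2/(6k)$. □

### 2.2 A covering bound for lattice points

To go beyond quadratic size, we need a stronger tool. Let $\lambda_1,\dots,\lambda_M$ be integer linear forms on $\mathbb Z^k$, with $k\ge1$. They have the *complement property* if, whenever they are split into two classes, one class has rank $k$. Equivalently, for any two nonzero vectors of $\mathbb R^k$, some form is nonzero on both. This condition is known from phase retrieval [16] and, over finite fields, from intersecting codes [17]. We call a function *separable* if it can be written as $\sum_j g_j(\lambda_j(v))$ for arbitrary functions $g_j$.

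Assume the complement property, and number the forms so that $\lambda_1,\dots,\lambda_k$ are independent. We construct a random non-negative separable function that is positive at the origin but vanishes on much of the lattice.

Choose integers $C\ge\alpha\ge1$ such that, for any $k$ independent forms among the $\lambda_j$, each $\alpha\lambda_i$ is an integer combination of them whose coefficients have absolute sum at most $C$. Let $\delta=1/(6C)$, and choose an integer $g\ge1$ with

$$\cos^{2g}(\pi\delta)\le\kappa:=\tfrac14(2g+1)^{-M}.$$

Let $\mathcal L$ be the set of forms $\sum_jn_j\lambda_j$ with integers $|n_j|\le g$. Let $E=2^{|\mathcal L|}$ and $\nu=E+1$.

For each $i=1,\dots,k$, draw a list $\Theta_i$ of $(k+1)\nu+1$ numbers, all independent and uniform in $[0,1]$. With $\|\cdot\|$ denoting the distance to the nearest integer, we say that an integer $z$ is

- *$i$-small* if $\|\theta z\|\le\delta$ for all but at most $\nu$ numbers $\theta\in\Theta_i$,
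- *$i$-far* if $\|\alpha\theta z\|>1/6$ for more than $k\nu$ numbers $\theta\in\Theta_i$, and
- *mixed* if it fails to be $i$-small for at least two indices $i$.

An $i$-small integer is not $i$-far. Define the separable function

$$s(w)=1-\#\{i\le k:\lambda_i(w)\text{ is }i\text{-far}\}+k\cdot\#\{j\le M:\lambda_j(w)\text{ is mixed}\}.$$

**Lemma 5.** We have $s(0)=1$ and $s\ge0$ on $\mathbb Z^k$. Moreover, $s(w)=0$ if, for some $i$, the integer $\lambda_i(w)$ is $i$-far and every $\lambda_j(w)$ is $i'$-small for all $i'\ne i$.

*Proof.* The first and last statements follow from the definitions. Suppose that $s(w)<0$. Then no $\lambda_j(w)$ is mixed, and there are $i\ne i'$ such that $\lambda_i(w)$ is $i$-far and $\lambda_{i'}(w)$ is $i'$-far.

Every $\lambda_j(w)$ is $i$-small or $i'$-small. By the complement property and symmetry, we may assume that $k$ independent forms are $i$-small at $w$. Then all but at most $k\nu$ numbers $\theta\in\Theta_i$ satisfy $\|\alpha\theta\lambda_i(w)\|\le C\delta=1/6$. This contradicts the fact that $\lambda_i(w)$ is $i$-far. □

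We call a finite set $W\subset\mathbb Z^k$ *regular* if each form in $\mathcal L$ is either identically zero or injective on $W$. The next lemma is proved in Appendix A. Its basic step is a second moment estimate for random dilations, of the kind used by Alon and Peres [18].

**Lemma 6.** There is a constant $C'$, depending only on the forms, such that every nonempty regular set $W$ satisfies $\Pr[\,s>0\text{ on all of }W\,]\le C'|W|^{-E-2}$.

**Theorem 2.** Suppose that $\lambda_1,\dots,\lambda_M$ have the complement property. Let $V\subset\mathbb Z^k$ be finite, and let $\mathcal R$ be a family of subsets of $V$. If the support of every non-negative separable function on $V$ is a union of members of $\mathcal R$, then $|\mathcal R|\ge c|V|$, where $c>0$ depends only on the forms.

*Proof.* Fix $R\in\mathcal R$. For $v\in R$, let $\mu(v)\ge1$ be the largest size of a regular subset of $R-v$. We claim that, for every integer $\mu\ge1$, at most $\mu^E$ points $v\in R$ have $\mu(v)\le\mu$.

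Any set of $n$ points has a subset of at least $\sqrt n$ points on which a given form is constant or injective. Apply this to the forms of $\mathcal L$ in turn. If more than $\mu^E$ points had $\mu(v)\le\mu$, they would contain a set $R'$ with $|R'|>\mu$ on which every form of $\mathcal L$ is constant or injective. For $v\in R'$, the set $R'-v$ is then regular, so $\mu(v)>\mu$. This contradiction proves the claim.

Say that $R$ *serves* $v\in R$ if $s(w-v)>0$ for all $w\in R$. By Lemma 6 and the claim, the expected number of points served by $R$ is at most

$$\sum_{\mu\ge1}\mu^E\cdot C'\mu^{-E-2}\le2C'.$$

On the other hand, the function $w\mapsto s(w-v)$ is always separable, non-negative, and positive at $v$. Hence every $v\in V$ is served by some member of $\mathcal R$. Taking expectations gives $|V|\le2C'|\mathcal R|$. □

**Example.** The forms $a$, $b$, and $a+b$ on $\mathbb Z^2$ have the complement property. Consider the convex hull of the triples of unit vectors $(e_a,e_b,e_{a+b})$ with $1\le a,b\le n$. Its affine functions are the separable functions, so by Theorem 2 and [10], every extended formulation of it has $\Omega(n^2)$ inequalities. Without the third form, the complement property fails and $2n$ inequalities suffice. □

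### 2.3 Case: $m$ values of the MOQ

We now embed a lattice of rank $m+1$ into a lot sizing instance. Cumulative production acts as a number with $m$ digits. The first lot supplies the lowest digit, and choices among the $m$ MOQ values change the others.

Fix $m\ge3$, $\eta>0$, and an integer $h\ge1$ with $(2h+3)/(2h-1)\le1+\eta$. Let $N=2m-1$. For a large integer $n$, let $\Delta=nN^{m-1}$, and let $B$ be the least multiple of $2h$ that exceeds $2\Delta$. A lot of *type* $i$ has MOQ $\ell_i=Kc_i+\varepsilon_i$, where $K$ is fixed below and

$$\begin{aligned}
(c_1,\varepsilon_1)&=(2h,\ 0), & (c_2,\varepsilon_2)&=\big(2h+1,\ (B/h-B^2)/2\big),\\
(c_3,\varepsilon_3)&=(2h+2,\ B/h), & (c_i,\varepsilon_i)&=(2h,\ B^{i-1})\quad\text{for }4\le i\le m.
\end{aligned}$$

**The network.** We first describe a network whose nodes are integers, called *levels*. An arc of type $i$ goes from a level $y$ to the level $y+c_i$ and carries a lot of size $\ell_i$. A *piece* of width $w$ consists of a lower path from $y$ to $y+w$ and an upper path from $y+1$ to $y+w+1$. Its *gain* is the total lot size on the upper path minus that on the lower path.

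| Piece | Types on lower path | Types on upper path | Width | Gain |
|---|---|---|---|---|
| 1 | 1, repeated $h+1$ times | 3, repeated $h$ times | $2h(h+1)$ | $B$ |
| 2 | 2, 2 | 3, 1 | $4h+2$ | $B^2$ |
| $e=3,\dots,m-1$ | 1 | $e+1$ | $2h$ | $B^e$ |
| Switch | 1 | 1 | $2h$ | 0 |

Table 3: Pieces of the network

The two paths of a piece share no level. For piece 2, their interior levels are $y+2h+1$ and $y+2h+3$. For the other pieces, the two paths have opposite parity. All interior levels lie in $[y+2,y+w-1]$, so the paths remain disjoint when pieces are concatenated.

A switch has one extra arc, of type 2, from $y$ to $y+2h+1$. It leads from the lower path to the upper path.

For $j=1,\dots,N$, a *$j$-round* consists of one copy of piece $m-1$ and $j^e$ copies of piece $e$ for each $e=1,\dots,m-2$. Its gain is

$$\gamma_j=B^{m-1}+\sum_{e=1}^{m-2}j^eB^e.$$

*Adder $j$* consists of $2n+1$ switches alternating with $2n$ copies of the $j$-round. We delete the upper arc of the first switch and the lower arc of the last switch. The adder is entered on the lower path and left on the upper path, so each route through it uses exactly one of the extra arcs. If the route takes $n+z_j$ rounds on the upper path, where $|z_j|\le n$, then its total lot size is a constant plus $z_j\gamma_j$.

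The whole network starts at level $2h$ and is the concatenation

$$\text{link }0,\ \text{adder }1,\ \text{link }1,\ \dots,\ \text{adder }N,\ \text{link }N,$$

where each link is one arc of type 1. It has $O(n)$ arcs.

Let $\gamma_0=B^{m-1}+1$. Suppose that we reach level $2h$ with a first lot of size $\ell_1+(n+\rho_0)\gamma_0$, where $\rho_0$ is an integer with $|\rho_0|\le n$, and then follow a route. Write $\rho_j=\rho_0+z_1+\dots+z_j$. At the end of adder $j$, the cumulative production is

$$X=C_j+\rho_jB^{m-1}+\sum_{e=1}^{m-2}\Big(\sum_{i\le j}i^ez_i\Big)B^e+\rho_0\tag{3}$$

for a constant $C_j$. Each coefficient of $B^0,\dots,B^{m-2}$ in (3) has absolute value at most $\Delta$. Since $B>2\Delta$, we obtain

$$|X-C_j-\rho_jB^{m-1}|<B^{m-1}/2.\tag{4}$$

**The periods.** We visit the levels with an outgoing arc in increasing order. Each such level $y$ receives one group of periods and one function. The last period of the group has cumulative demand $K(y+\frac12)$. All readings have MOQ $\ell_1$.

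1. The tail of link 0 receives an opening with values $\ell_1+i\gamma_0$ for $i=0,\dots,2n$.
2. Any other level $y$ that is not the tail of a link receives one period for each outgoing arc, with the MOQ of that arc. If there are two arcs, the period of type 1 comes first and has zero demand. The function is
$$\sum_{t\text{ leaves }y}\frac{x_t}{l_t}-\sum_{t\text{ enters }y}\frac{x_t}{l_t},\tag{5}$$
where all periods of a reading count as periods of its link.
3. The tail of link $j$, for $1\le j<N$, receives a reading with $\psi=\rho_j$. Its values are the integers $a$ with $|a|\le(j+1)n$, and $\theta_i=C_j+(a_i-\frac12)B^{m-1}$ for $1\le i\le q$. Here $\rho_j$ stands for a linear function of the earlier periods. This is possible because the indicators of the values of $\rho_0,z_1,\dots,z_j$ are variables $x_t/l_t$ of the opening and of the extra arcs.
4. The tail of link $N$ receives a reading with $\psi=X$. Its values are $a_0=0$ and the numbers $C_N+b\gamma_0$ for integers $|b|\le n$, with $\theta_i=a_i$ for $1\le i\le q$.

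The cumulative production of any route at level $y$ is $Ky+O(n^m)$. The same holds for the numbers $\theta_1,\dots,\theta_q$ of a reading at level $y$. These error terms do not depend on $K$. We choose an even $K=\Theta(n^m)$ such that all of them, and all $|\varepsilon_i|$, are less than $K/4$.

The cumulative demands are then non-decreasing, the $m$ values $\ell_i$ are distinct, and their ratios are at most $1+\eta$. There are $\Theta(n)$ periods, and all demands and MOQ's are integers of size $O(n^m)$. The first lot is at most $\ell_1+K/4\le L$, so we may take any $u\ge L$. Let

$$\Gamma=\Big\{(\rho_0,z)\in\mathbb Z^{N+1}:\ \sum_{i=1}^N i^ez_i=0\text{ for }e=0,\dots,m-2\Big\},\qquad V=\Gamma\cap[-n,n]^{N+1}.$$

**Lemma 7.** The functions above form a chain. The plans on which it vanishes correspond one-to-one to the points of $V$. On these plans, the indicator of each value of $z_1,\dots,z_N,\rho_0,\dots,\rho_{N-1}$ is a variable $x_t/l_t$.

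*Proof.* The coefficients of (5) on its own group are positive, and they decrease strictly because $\ell_1<\ell_2$. The readings also meet the coefficient condition.

We show the following statement by induction over the groups. A plan on which the functions so far vanish has a first lot as described above. It then produces one minimum lot for each arc of a route, up to the first level of that route not yet treated, and it produces nothing else. For the opening, this is Lemma 3.

Consider a level $y$ of the second kind.

- If the route is at $y$, then the second sum in (5) equals 1, and the cumulative production is below $K(y+\frac12)$. The plan must produce in the group. Hence (5) is non-negative, and it vanishes exactly when the plan produces one minimum lot.
- If the route is beyond $y$, then the second sum is 0. Hence (5) is non-negative, and it vanishes exactly when the group is idle.

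In both cases, the cumulative production after the group exceeds $K(y+\frac34)$, so the demand is met.

Every route passes through the tail of link $j$, with $X<\theta_{q+1}$. For $1\le j<N$, inequality (4) shows that $X\ge\theta_i$ if and only if $\rho_j\ge a_i$. By Lemma 3, the function is non-negative, and it vanishes exactly when the plan produces $\ell_1$ in the period that belongs to $\rho_j$. This choice is feasible for every route.

For $j=N$, Lemma 3 shows that the function is non-negative. It can be made zero exactly when $X=C_N+b\gamma_0$ for some $|b|\le n$, and then the lot in the reading is determined. By (3), this condition is

$$(\rho_N-b)B^{m-1}+\sum_{e=1}^{m-2}\Big(\sum_{i=1}^Ni^ez_i\Big)B^e+(\rho_0-b)=0.$$

The coefficients of $B^0,\dots,B^{m-2}$ have absolute value less than $B$, so all coefficients vanish. This says that $b=\rho_0=\rho_N$ and $(\rho_0,z)\in V$. The indicators are given by the opening, the extra arcs, and the readings of links $1,\dots,N-1$. □

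**Lemma 8.** The lattice $\Gamma$ has rank $m+1$, and the forms $z_1,\dots,z_N,\rho_0,\dots,\rho_{N-1}$ have the complement property on it.

*Proof.* The $m-1$ equations have a Vandermonde matrix, any $m-1$ columns of which are independent. Hence the rank is $N+1-(m-1)=m+1$, and every nonzero real solution $z$ has at least $m$ nonzero entries.

Take two nonzero vectors in the real span of $\Gamma$. If both have $z\ne0$, then some $z_i$ is nonzero on both, since $N=2m-1$. If one has $z=0$, then all of its $\rho_j$ equal $\rho_0\ne0$. The other has some $\rho_j\ne0$ with $j<N$, because $\rho_0,\dots,\rho_{N-1}$ determine a vector of the span. □

**Example.** For $m=3$ and $h=1$, the MOQ's are close to $2K$, $3K$, and $4K$. There are five adders, and adder $j$ adds $z_j(B^2+jB)$. The last reading enforces $\sum z_j=\sum jz_j=0$. Together with $\rho_0$, this leaves $\Theta(n^4)$ plans in $\Theta(n)$ periods. □

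**Theorem 3.** Fix $m\ge3$ and $\eta>0$. For every large $T$, there are integer demands and MOQ's of size $O(T^m)$ with the following properties. The MOQ takes $m$ values, and $L\le(1+\eta)\min_tl_t$. For every $u\in[L,\infty]$, every exact formulation has size $\Omega(T^{m+1})$.

*Proof.* Choose $n=\Theta(T)$ so that the construction fits, and append periods with zero demand and MOQ $\ell_1$. For $v\in V$, let $x^v$ be the plan of Lemma 7, idle in the appended periods.

Take a non-negative function on $V$ that is separable in the forms of Lemma 8. By Lemma 7, it equals $v\mapsto\sigma(x^v)$ for a linear function $\sigma$ of the periods of the chain. By Lemma 2, it equals $v\mapsto\Phi(x^v)$ for an ordered function $\Phi$ that is non-negative on $S$. Hence the family of Lemma 1, restricted to the plans $x^v$, satisfies the hypothesis of Theorem 2. We obtain $r+T+1\ge c|V|=\Omega(n^{m+1})$. □

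## 3 Linear Programming Extended Formulation

In this section, we give the upper bounds of Table 1. We also allow a fixed cost $f_t$ in each period with production, and we assume the following.

| | |
|---|---|
| Ordered costs | $p_1\ge\dots\ge p_T\ge0$ and $f_1\ge\dots\ge f_T\ge0$ |
| Capacity | $2L\le u\le\infty$ |

As in [1], we may assume $d_t\le u$. For finite $u$, replacing $D_t$ by $\max_{s\ge t}\{D_s-(s-t)u\}$ achieves this and does not change $S$.

Let $x$ be an optimal plan that minimizes $\sum_tX_t$ among the optimal plans. The cost is a non-negative combination of the cumulative productions and the cumulative numbers of lots. Hence no other plan is at most $x$ in all of these quantities.

For a period $t$, let $s$ be the first idle period after $t$, with $s=T+1$ if there is none. Let $R=\sum_{t<j<s}(u-x_j)$ be the spare capacity in between. The proofs of the next two lemmas are in Appendix A.

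**Lemma 9.** Let $Z$ be the total size of the last one or more lots up to period $t$. If $Z\le I_t$, then $R<Z$, $s\le T$, and $Z-R\notin[l_s,u]$.

**Lemma 10.** Suppose that $I_t>0$. Let $a<t$ be the last period with $I_a=0$, where $I_0=0$. Then one of the following holds.

1. We have $x_i\in\{0,l_i\}$ for $a<i\le t$, and $I_t<3L$. If the MOQ's are non-increasing, then each period $i$ with $a<i<t$ produces if and only if $X_{i-1}<D_i$.
2. There is a period $b>t$ with $I_b=0$ and $x_j\in\{0,u\}$ for $t<j\le b$, and $I_t<u$.

The pattern of minimum lots followed by full lots is from [1]. The additional bounds on the inventory save a factor of $T$ in the number of states.

**Theorem 4.** Suppose that $2L\le u\le\infty$. If the MOQ takes a fixed number $m\ge1$ of values, there is an exact formulation with $O(T^{m+1})$ variables and constraints. If the MOQ is non-increasing, there is one with $O(T^2)$ variables and constraints. Both remain exact when ordered fixed costs are added.

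*Proof.* Lemma 10 gives a set $\mathcal X_t\subset[D_t,\infty)$ that contains $X_t$ and does not depend on the costs. We count its elements.

- The case $I_t=0$ contributes the value $D_t$.
- The second case of the lemma contributes one value for each $b$. It is $D_b$ if $u=\infty$, and otherwise it is the number in $[D_t,D_t+u)$ congruent to $D_b$ modulo $u$.
- In the first case, choose $a$ and the numbers of lots of the $m-1$ smaller sizes. Since $I_t<3L$, at most three choices remain for the number of lots of size $L$. This gives $O(T^m)$ values. For non-increasing MOQ's, the choice of $a$ determines $X_{t-1}$, which gives $O(T)$ values.

As in [8, 9], form a network with a node $(t,X)$ for each $X\in\mathcal X_t$, where $\mathcal X_0=\{0\}$. Join $(t-1,X)$ to $(t,X)$ whenever both exist. We must also connect $(t-1,X)$ to every $(t,X')$ with $X'\in[X+l_t,X+u]$, and we do so with a standard sliding window device.

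For finite $u$, cut the real line into half-open cells of length $u-l_t$. The interval $[X+l_t,X+u]$ consists of a final part of one cell and an initial part of the next. Add two copies of $\mathcal X_t$. Within each cell, link consecutive points upward in the first copy and downward in the second. Link each copy of $X'$ to $(t,X')$. At most two *production arcs* from $(t-1,X)$ into the copies now reach exactly the required nodes. For $u=\infty$, one copy linked upward suffices.

The network is acyclic and has $O(\sum_t|\mathcal X_t|)$ nodes and arcs. Let $Q$ be the polytope of unit flows from $(0,0)$ to the last layer. Map a flow to $X_t=\sum_X X\cdot(\text{flow through }(t,X))$, and charge $f_t$ on the production arcs of period $t$. Every vertex of $Q$ is a path that describes a plan with its correct cost, and some optimal plan is such a path. □

## 4 Conclusions

For ordered costs and a capacity of at least twice the largest MOQ, we found the worst case size of exact linear programs to be $\Theta(T^{m+1})$ when the MOQ takes a fixed number $m\ge3$ of values. For non-increasing MOQ's, we determined it up to a factor of $\log T$. Thus the formulations of Park and Klabjan extend to time-dependent MOQ, and the order on the MOQ's is what keeps their size quadratic.

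We did not close the logarithmic gap, and we have no superlinear lower bound for one or two MOQ values. Theorem 1 uses numbers with linearly many bits, so smaller formulations may exist for non-increasing MOQ's with polynomially bounded data. Our formulations do not cover capacities below $2L$.

## APPENDIX

## A Proof of Lemmas

### Proof of Lemma 1

Let $\mathcal K=\{y\in\mathbb R^T:y_1+\dots+y_t\ge0\text{ for all }t\}$. Summation by parts shows that $p\cdot y$ is bounded below on $\mathcal K$ if and only if $p$ is ordered, and then its minimum is 0.

Every plan $x$ lies in the polyhedron $\pi(Q)+\mathcal K$. Otherwise, some $p$ would satisfy $p\cdot x<\inf\{p\cdot x':x'\in\pi(Q)+\mathcal K\}$. This $p$ would be ordered, which contradicts exactness. For each plan $x$, fix $(\xi_x,y_x)\in Q\times\mathcal K$ with $\pi(\xi_x)+y_x=x$.

For each of the $r+T$ inequalities of $Q\times\mathcal K$, take the set of plans $x$ for which it is strict at $(\xi_x,y_x)$. Add $S$ itself to this family.

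Let $\Phi$ be ordered and non-negative on $S$. By exactness, $\Phi(\pi(\xi)+y)$ is non-negative on $Q\times\mathcal K$. By Farkas' lemma, it equals there a non-negative constant plus a non-negative combination of the slacks. Its support on $S$ is the union of the sets that belong to the positive terms. □

### Proof of Lemma 2

Let $\Phi=\sigma+\sum_{i=1}^g\omega^{g+1-i}\varphi_i$ for a large $\omega$. Then $\Phi=\sigma$ on $S_g$. The coefficient of a period in $G_i$ is $\omega^{g+1-i}$ times its coefficient in $\varphi_i$, plus $O(\omega^{g-i})$. After period $\tau$, the coefficients are those of $\sigma$. Hence $\Phi$ is ordered when $\omega$ is large.

The set $S$ is a finite union of polyhedra in $\mathbb R^T_+$, and $\Phi$ has non-negative coefficients. It therefore suffices to check $\Phi\ge0$ at their finitely many vertices. A vertex in $S_g$ has $\Phi=\sigma\ge0$. At any other vertex, the first nonzero $\varphi_i$ is positive, so $\Phi>0$ when $\omega$ is large. □

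### Proof of Lemma 6

We take $C'\ge1$, so we may assume $|W|\ge2$. Since $\lambda_1,\dots,\lambda_k$ are independent and $W$ is regular, some $\lambda_i$ with $i\le k$ is injective on $W$. Fix this $i$.

For $\theta\in\Theta_i$, call $w$ *good* if $\|\alpha\theta\lambda_i(w)\|>1/6$. For $\theta$ in any other list, call $w$ *good* if $\|\theta\lambda_j(w)\|\le\delta$ for all $j$. We first show that, for a fixed nonempty $W'\subseteq W$ and a single random $\theta$,

$$\Pr[\text{fewer than }\kappa|W'|\text{ points of }W'\text{ are good}]\le\frac{1}{\kappa^2|W'|}.\tag{6}$$

Write $\mathrm e(x)$ for the standard character of $\mathbb R/\mathbb Z$. If an integer form $\lambda$ is injective on $W'$, then orthogonality gives

$$\mathbb E\,\Big|\frac1{|W'|}\sum_{w\in W'}\mathrm e(\theta\lambda(w))\Big|^2=\frac1{|W'|}.\tag{7}$$

We have two cases.

1. Case: $\theta\in\Theta_i$. A point that is not good has $\cos(2\pi\alpha\theta\lambda_i(w))\ge\frac12$. If fewer than a fraction $\kappa\le\frac1{12}$ of the points are good, the average of this cosine over $W'$ is at least $\frac{1-\kappa}2-\kappa\ge\frac14$. By (7) and Markov's inequality, this has probability at most $16/|W'|$.

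2. Case: $\theta$ belongs to another list. Expand
$$F(w)=\prod_{j=1}^M\cos^{2g}(\pi\theta\lambda_j(w))=\sum_{\lambda\in\mathcal L}c_\lambda\,\mathrm e(\theta\lambda(w)).$$
By the binomial theorem, the $c_\lambda$ are non-negative, they sum to 1, and $c_0\ge(2g+1)^{-M}=4\kappa$. The forms that vanish on $W$ contribute at least $4\kappa$ to the average of $F$ over $W'$. All other forms are injective on $W'$. By (7) and the triangle inequality, their total contribution has second moment at most $1/|W'|$.

   We have $F\le1$ everywhere and $F\le\kappa$ at points that are not good. If fewer than a fraction $\kappa$ of the points are good, the average of $F$ is below $2\kappa$. The contribution of the injective forms then exceeds $2\kappa$ in absolute value, which has probability at most $1/(4\kappa^2|W'|)$.

This proves (6).

Now reveal the $H=k((k+1)\nu+1)$ random numbers one at a time, starting from $W'=W$. If at least a fraction $\kappa$ of $W'$ is good for the current number, replace $W'$ by its good points. Otherwise, keep $W'$ and record a failure. The set $W'$ always has at least $\kappa^H|W|>0$ points. By (6), each step fails with conditional probability at most $\kappa^{-H-2}/|W|$. Hence the probability of more than $\nu$ failures is at most

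$$2^H\big(\kappa^{-H-2}/|W|\big)^{\nu+1}=C'|W|^{-E-2}.$$

Suppose that there are at most $\nu$ failures, and take a point $w$ of the final set $W'$. It is good for all but at most $\nu$ of the random numbers. Thus every $\lambda_j(w)$ is $i'$-small for all $i'\ne i$. Also, $w$ is good for at least $k\nu+1$ numbers of $\Theta_i$, so $\lambda_i(w)$ is $i$-far. By Lemma 5, we have $s(w)=0$. □

### Proof of Lemma 9

Suppose that the conclusion fails, and delete these lots. Restore the quantity $Z$ by raising periods $t+1,\dots,s-1$ toward $u$, in this order, as far as needed. If $Z>R$, produce the remainder $Z-R$ in period $s$, or drop it if $s=T+1$. All lots of the new plan $x'$ satisfy their bounds.

From the first deleted lot up to period $t$, we have $X'_j=X_t-Z\ge D_t\ge D_j$. For $t<j<s$, either $X'_j=X_j$ or $X'_j=X_t-Z+(j-t)u\ge D_j$, where we use $d_i\le u$. For $j\ge s$, we have $X'_j=X_j$. Hence $x'$ is feasible.

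No cumulative production has increased. We removed at least one lot and opened at most one later lot, so no cumulative number of lots has increased either. This contradicts the choice of $x$. □

### Proof of Lemma 10

The lots in periods $a+1,\dots,t$ have total size at least $I_t$. We have two cases.

1. Case: all of these lots are minimum lots.

   Suppose that $I_t\ge3L$. Lemma 9, applied to the last lot, gives $R<L$. The totals of the last few lots grow in steps of at most $L$, so one such total $Z$ lies in $[R+L,R+2L)$. Then $Z\le I_t$ and $Z-R\in[L,2L)\subseteq[l_s,u]$, which contradicts Lemma 9.

   Now let the MOQ's be non-increasing. A period $i$ with $X_{i-1}<D_i$ must produce. Suppose that a period $i$ with $a<i<t$ produces although $X_{i-1}\ge D_i$. Then $I_i\ge l_i$, so Lemma 9 applies at period $i$ with $Z=l_i$. If $x_{i+1}=0$, then $R=0$ and $Z\in[l_{i+1},u]$. If $x_{i+1}=l_{i+1}$, then $R\ge u-L\ge Z$. Both contradict Lemma 9.

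2. Case: $x_i>l_i$ for some $i$ with $a<i\le t$.

   Take the first such $i$. There is a first period $b>t$ with $I_b=0$, since otherwise we could decrease $x_i$ slightly. We have $x_j\in\{0,u\}$ for $i<j\le b$, since otherwise we could move a small amount from period $i$ to period $j$.

   Suppose that $u$ is finite and $I_t\ge u$. Inventory does not decrease in a period that produces $u$, so $s\le b$ and $R=0$. If the last lot up to period $t$ has size at least $L$, let $Z$ be its size. Otherwise, that lot is the one in period $i$, all lots in periods $a+1,\dots,t$ are at most $L$, and some total $Z$ of the last few lots lies in $[L,2L)$. In either case $Z\le I_t$ and $Z\in[l_s,u]$, which contradicts Lemma 9. □
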